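\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large Global identification of the undetected infectives and of a nonincreasing transmission rate in the SAILR epidemic model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small Abstract. We consider the SAILR epidemic model with permanent immunity, in which two infected classes are undetected; the SEIR model is a special case. The population size and the clinical and detection rates are known. The initial values of the two classes and a nonincreasing transmission rate are to be identified, within prescribed bounds, from cumulative counts of detected symptomatic cases. This is a nonconvex minimization problem. We prove that every solution of its first order optimality conditions has a misfit at most $K$ times the global minimum. The constant $K$ is independent of the data, of their number and dates, and of the number of changes of the rate. In particular, for exact data there are no spurious stationary points. For the minimax fit, every local minimizer is global, whatever the data. We deduce error estimates valid at every stationary point of the least squares fit on a uniform grid. We also show that $2m+4$ suitably spread exact counts determine the undetected classes and a rate with $m$ drops at unknown dates, among all admissible nonincreasing rates. The proofs rely on a comparison between the minors of the chords and of the tangents of the parameter-to-data map, which is uniform in the order of the minors. If the rate may increase, spurious local minimizers can occur, but not when the initial prevalence is sufficiently small.}

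\section{Introduction}

In an outbreak such as that of SARS-CoV-2, much of the transmission is due to people who have not been detected. Their number, together with a transmission rate which falls as restrictions are introduced, is usually estimated by fitting a compartmental model to the confirmed cases. The fit is computed by a local method, as in \cite{Gio}, and the misfit need not be convex. One would therefore like to know whether the computed parameters can be far from the true ones even when the model and the data are correct.

Marinoschi \cite{Mar} introduced the SAILR model and formulated the identification of its two undetected classes and of a time dependent transmission rate as an optimal control problem. That paper proves the existence of a minimizer and derives the first order necessary conditions. It leaves open whether a solution of these conditions is a minimizer, and whether it is the true parameter.

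Most of the literature on identifiability assumes that a whole output curve is known. We refer to the survey \cite{Cun} and, for the SEIR model with constant rates, to \cite{Cam}. Inversion formulas for a time dependent rate, involving derivatives of the data, are given in \cite{Had}, \cite{Pol}. With finitely many counts some restriction on the rate is needed, since an unrestricted rate can compensate for a change of the initial values (see e.g.\ \cite{Hos}). Sontag \cite{Son} proved that $2r+1$ generic experiments distinguish the distinguishable values of $r$ parameters of an analytic system. None of these results concerns the stationary points of the misfit. Spurious stationary points can be excluded under a restriction on the size and curvature of the attainable set \cite{Cha}, and they have been excluded for a class of linear systems \cite{HMR}. We know of no earlier result which excludes them on a large parameter set for a nonlinear epidemic model.

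Here we answer both questions for nonincreasing rates and cumulative counts. No smallness is required of the time interval, of the prevalence, or of the distance to the true parameter.

\subsection{Mathematical model}

The compartments are the susceptible $S$, the undetected asymptomatic $A$, the undetected symptomatic $I$, the isolated $L$ and the recovered $R$. With permanent immunity, the model of \cite{Mar} on an interval $[0,T]$ is
\begin{equation}
S'=-\lambda S,\quad A'=\lambda S-k_1A,\quad I'=\sigma A-k_2I,\qquad \lambda=\beta_A(t)A+\beta_I(t)I, \label{state}
\end{equation}
completed by $L'=l_AA+l_II-\mu_LL$ and $R'=\mu_AA+\mu_II+\mu_LL$. Here $k_1=\sigma+\mu_A+l_A$ and $k_2=\mu_I+l_I$. The progression rate $\sigma>0$, the detection rates $l_I>0$, $l_A\ge0$ and the recovery rates $\mu_A,\mu_I,\mu_L\geq 0$ are known constants. We take
\begin{equation*}
\beta_I(t)=\beta(t),\qquad \beta_A(t)=\beta_0(t)+\eta\beta(t),
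\end{equation*}
where $\beta$ is unknown, while the constant $\eta\ge0$ and the nonincreasing function $\beta_0\ge0$ are known. For $\eta=0$ only $\beta_I$ is unknown, as in \cite{Mar}. For $\beta_0=0$ both rates follow a common contact rate. The SEIR model corresponds to $\beta_0=\eta=\mu_A=l_A=0$.

We observe the cumulative number of individuals detected while symptomatic,
\begin{equation*}
C(t)=l_I\int_0^tI(s)\,ds .
\end{equation*}
If $l_A=0$, this is the increase of $L$ plus the number discharged from $L$. The quantity
\begin{equation}
N_0:=S+A+\frac{k_1}{\sigma}\Big(I+\frac{k_2}{l_I}C\Big) \label{cons}
\end{equation}
is constant in time, and we assume that it is known. If the outbreak began before time $0$ with a few members of $A$ in an otherwise susceptible population of size $N$, then $N_0$ equals $N$ minus $k_1k_2/(\sigma l_I)$ times the count accumulated before time $0$. Some information of this kind is needed, because of the scaling invariance described in \cite{Mie}. Thus $S_0=N_0-A_0-k_1I_0/\sigma$, and the unknowns are $I_0$, $A_0$ and $\beta$.

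This normalization replaces that of \cite{Mar}, where $S_0+A_0+I_0$ is given, which requires knowing the undetected recoveries. The two agree when $\mu_A=l_A=0$.

\subsection{Problem statement}

We fix an upper bound $M>0$ for $\beta$ and set
\begin{equation}
c=\frac1\sigma\big((\beta_0(0)+\eta M)N_0-k_1\big)^+,\qquad B_0=A_0-cI_0. \label{c}
\end{equation}
The pair $(I_0,B_0)$ ranges over a product $\Pi$ of two compact intervals, on which $I_0>0$, $A_0\ge0$ and $S_0>0$. When the asymptomatic stage alone cannot sustain the epidemic, in particular for SEIR, we have $c=0$ and these are ordinary bounds on $I_0$ and $A_0$. Ordinary bounds in the case $c>0$ are discussed in Remark 4.2.

A nonincreasing rate is described by the measure $\nu$ of its drops:
\begin{equation}
\beta(t)=\nu((t,T]),\qquad \nu\ge0\ \mbox{carried by }E,\qquad \nu(E)\le M. \label{nu}
\end{equation}
Here either $E=(0,T]$, which gives all nonincreasing rates with values in $[0,M]$, or $E$ is a finite subset of $(0,T]$ containing $T$, which gives step functions with prescribed dates of change. We denote by $\mathcal U$ the convex set of these triples $\theta=(I_0,B_0,\nu)$, and by $C_\theta$ the corresponding count.

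\medskip
\textbf{Problem $(P_0)$.} Given times $0<t_1<\dots<t_n\le T$ and convex $C^1$ functions $\varphi_i:(0,\infty)\to[0,\infty)$,
\begin{equation*}
\mbox{minimize }\ J(\theta)=\sum_{i=1}^n\varphi_i(C_\theta(t_i))\ \mbox{ over }\theta\in\mathcal U .
\end{equation*}
This covers weighted least squares, the Huber loss and the Poisson deviance. By the \emph{least squares case} we mean $J(\theta)=\frac12\|C_\theta-y\|_n^2$, where $y_1,\dots,y_n$ are the data and $\|\cdot\|_n$ is the norm of the product $\langle f,f'\rangle_n=\frac1n\sum_i f(t_i)f'(t_i)$.

As in \cite{Mar}, the derivative of $J$ is computed from a backward dual system,
\begin{gather*}
p'=\lambda(p-q),\qquad q'=\beta_AS(p-q)+k_1q-\sigma d,\\
d'=\beta_IS(p-q)+k_2d-l_I\sum_{t_i>t}\varphi_i'(C_\theta(t_i)),\qquad p(T)=q(T)=d(T)=0 .
\end{gather*}
Setting $\Psi(s)=\int_0^sS(\eta A+I)(q-p)\,dt$, an integration by parts gives
\begin{equation}
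J'(\theta)\delta\theta=\Big(d(0)-\frac{k_1}\sigma p(0)\Big)\delta I_0+(q(0)-p(0))\,\delta A_0+\int\Psi(s)\,\delta\nu(ds). \label{grad}
\end{equation}
The first order optimality conditions are equivalent to the vanishing of the \emph{gap}
\begin{equation*}
g(\theta)=\max_{\theta'\in\mathcal U}J'(\theta)(\theta-\theta')\ge0 .
\end{equation*}
We call $\theta$ \emph{stationary} if $g(\theta)=0$. By (\ref{grad}), the maximum is attained at a corner of $\Pi$ and at a measure equal to $0$ or to $M\delta_s$, so the gap is easy to compute.

A constant is called \emph{structural} if it depends only on $T$, $M$, $N_0$, $\Pi$, $\sigma$, $k_1$, $k_2$, $l_I$, $\eta$ and $\beta_0(0)$. The sign $\lesssim$ stands for an inequality up to a structural factor. Our main result, Theorem 4.1, is that
\begin{equation*}
J(\theta)\le K\Big(\inf_{\mathcal U}J+g(\theta)\Big)\quad\mbox{for all }\theta\in\mathcal U,
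\end{equation*}
with a structural constant $K$.

In Section 2 we write the difference of two counts as a triple integral with positive weights. In Section 3 we deduce that every chord $C_{\bar\theta}-C_\theta$ equals an admissible tangent at $\theta$, up to a positive factor bounded above and below (Theorem 3.3). Section 4 draws the consequences for $(P_0)$, and Section 5 examines rates which are not monotone.

Several ingredients are classical. We use P\'olya's factorization of a disconjugate equation \cite{Polya}, the composition of totally positive kernels \cite{Kar}, and the decomposition into elementary vectors \cite{Roc}. Second compound systems were applied to the SEIR model by Li and Muldowney \cite{LM}. The use of sign patterns to prove that a locally best uniform approximation is globally best belongs to nonlinear Chebyshev approximation \cite{Bra}. The recovery of a sparse positive measure from generalized moments, on which Theorem 4.4 is modeled, is treated in \cite{dCG}. The new steps are the factorization for the nonlinear epidemic and the uniform comparison of minors.

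\section{The state system}

By (\ref{cons}) we have $0\le S,A,I\le N_0$. Hence $S,A,I$ are Lipschitz, and $S$, $I$ are bounded below by positive numbers, all with structural constants. This holds for any measurable rate with values in $[0,M]$.

For positive functions $\omega=(\omega_0,\dots,\omega_3)$, numbers $a,b$ and a bounded function $f$ we define
\begin{equation*}
\mathcal T_\omega(a,b,f)(t)=\omega_0(t)\int_0^t\omega_1(x)\Big[a+\int_0^x\omega_2(x')\Big(b+\int_0^{x'}\omega_3f\Big)dx'\Big]dx .
\end{equation*}
A signed measure $\nu$ on $(0,T]$ in the third argument stands for $f(t)=\nu((t,T])$.

\medskip
\noindent\textbf{Proposition 2.1.} \textit{There is a structural constant $K_0$ with the following property. Let $\theta\in\mathcal U$, and let $\bar C$ be the count produced by $(\bar I_0,\bar B_0)\in\Pi$ and a measurable rate $\bar\beta$ with values in $[0,M]$. Then
\begin{equation}
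\bar C-C_\theta=\mathcal T_\omega(\bar I_0-I_0,\bar B_0-B_0,\bar\beta-\beta) \label{rep}
\end{equation}
for some weights, depending on the two solutions, which satisfy
\begin{equation}
\|\ln\omega_j\|_{W^{1,\infty}(0,T)}\le K_0,\qquad j=0,\dots,3. \label{wb}
\end{equation}
The directional derivative of the count at $\theta$ is $DC_\theta=\mathcal T_{\tilde\omega}$, where $\tilde\omega$ depends only on $\theta$ and satisfies (\ref{wb}).}

\medskip
\noindent\textbf{Proof.} Set
\begin{gather*}
z_1=\ln\frac S{\bar S},\qquad z_2=\frac{\bar I_0-I_0}\sigma+\int_0^t(\bar A-A),\qquad z_3=\int_0^t(\bar I-I),\\
P=\int_0^1S^{x}\bar S^{1-x}dx,\qquad f=(\eta\bar A+\bar I)(\bar\beta-\beta).
\end{gather*}
We have $S-\bar S=Pz_1$. Both solutions satisfy $S+A+k_1(I_0/\sigma+\int_0^tA)=N_0$. Therefore
\begin{equation}
z_1'=\beta_Az_2'+\beta_Iz_3'+f,\qquad z_2'=Pz_1-k_1z_2,\qquad z_3'=\sigma z_2-k_2z_3, \label{lin}
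\end{equation}
where $\beta_A,\beta_I$ are the rates of $\theta$. This is a linear system $z'=\mathcal A(t)z+fe_1$ with bounded coefficients. Let $u,v$ be the solutions of the homogeneous system with
\begin{equation*}
u(0)=\Big(\frac{\sigma c+k_1}{\sigma P(0)},\frac1\sigma,0\Big),\qquad v(0)=\Big(\frac1{P(0)},0,0\Big).
\end{equation*}
Then
\begin{equation}
z(0)=(\bar I_0-I_0)u(0)+(\bar B_0-B_0)v(0). \label{z0}
\end{equation}
By (\ref{c}), $\beta_A(0)\le(\sigma c+k_1)/N_0$. Also $P(0)\le\max_\Pi S_0<N_0$. Hence
\begin{equation}
u_1(0)-\beta_A(0)u_2(0)\ge\alpha:=\frac{k_1}\sigma\Big(\frac1{\max_\Pi S_0}-\frac1{N_0}\Big)>0. \label{alpha}
\end{equation}
Let $w$ be the homogeneous solution with $w(0)=(M/\alpha)u(0)+e_3$, and let $W=u_2w_3-u_3w_2$. We claim that
\begin{equation}
w_3(t)\ge e^{-k_2t},\qquad W(t)\ge\sigma^{-1}e^{-(k_1+k_2)t}. \label{pos}
\end{equation}
The solutions of (\ref{lin}) depend continuously on $\beta_A,\beta_I\in L^1(0,T)$. Keeping $P$ fixed, we may thus assume that these rates are smooth and nonincreasing, with the same bounds. We prove the two inequalities in two different systems of coordinates.

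First, put $U=w_1-\beta_Aw_2-\beta_Iw_3$ and $\kappa=\beta_AP-k_1$. Then
\begin{equation*}
U'=-\beta_A'w_2-\beta_I'w_3,\qquad w_2'=PU+\kappa w_2+\beta_IPw_3,\qquad w_3'=\sigma w_2-k_2w_3 .
\end{equation*}
This system is cooperative, that is, its off-diagonal coefficients are nonnegative. Its initial values are nonnegative, since $U(0)\ge M-\beta_I(0)$ by (\ref{alpha}). So $w_2\ge0$, and the first inequality in (\ref{pos}) follows.

Next, for a homogeneous solution $z$ put $V^z=z_1-\beta_Az_2$. Then
\begin{equation*}
(V^z)'=(\sigma\beta_I-\beta_A')z_2-k_2\beta_Iz_3,\qquad z_2'=PV^z+\kappa z_2 .
\end{equation*}
The minors $W$, $W_1=V^uw_3-u_3V^w$ and $W_2=V^uw_2-u_2V^w$ consequently satisfy
\begin{align*}
W'&=(\kappa-k_2)W+PW_1,\\
W_1'&=(\sigma\beta_I-\beta_A')W-k_2W_1+\sigma W_2,\\
W_2'&=k_2\beta_IW+\kappa W_2,
\end{align*}
with $W(0)=1/\sigma$, $W_1(0)\ge\alpha$ and $W_2(0)=0$. This system is cooperative too. So $W,W_1\ge0$, and the second inequality in (\ref{pos}) follows from $\kappa\ge-k_1$.

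We can now factorize (\ref{lin}). By Liouville's formula,
\begin{equation*}
\Delta:=\det(v,u,w)=\frac1{\sigma P(0)}\exp\int_0^t\operatorname{tr}\mathcal A>0 .
\end{equation*}
For the solution $z$ of (\ref{lin}), (\ref{z0}) we define
\begin{equation*}
\zeta_1=\frac{\det(z,u,w)}\Delta,\qquad \zeta_2=\frac{z_2w_3-z_3w_2}W,\qquad \zeta_3=\frac{z_3}{w_3}.
\end{equation*}
Then $\zeta_1(0)=\bar B_0-B_0$, $\zeta_2(0)=\bar I_0-I_0$, $\zeta_3(0)=0$ and
\begin{equation*}
\zeta_1'=\frac W\Delta f,\qquad \zeta_2'=\frac{Pw_3\Delta}{W^2}\zeta_1,\qquad \zeta_3'=\frac{\sigma W}{w_3^2}\zeta_2 .
\end{equation*}
The first and third relations are direct calculations. For the second, note that $\zeta_2'(t)$ is a linear form in $z(t)$ which does not involve $f$ and which vanishes at $u(t)$ and $w(t)$. It is thus a multiple of $\det(z,u,w)$. The coefficient of $z_1$ is $Pw_3/W$ in the former and $W$ in the latter, which gives the multiple.

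Since $\bar C-C_\theta=l_Iz_3$, we obtain (\ref{rep}) with
\begin{equation*}
\omega_0=l_Iw_3,\qquad\omega_1=\frac{\sigma W}{w_3^2},\qquad\omega_2=\frac{Pw_3\Delta}{W^2},\qquad\omega_3=\frac{(\eta\bar A+\bar I)W}\Delta .
\end{equation*}
Each factor is Lipschitz, bounded, and bounded away from zero, with structural constants. This proves (\ref{wb}).

Finally, apply (\ref{rep}) to $\theta$ and $\theta+sh$, divide by $s$ and let $s\to0$. The weights converge uniformly to those obtained when the two solutions coincide, and we take these as $\tilde\omega$. \hfill$\square$

\section{Comparison of chords and tangents}

We write $x\asymp_\gamma x'$ if $x=\rho x'$ for some $\rho\in[1/\gamma,\gamma]$. In particular, $x$ and $x'$ then have the same sign and vanish together. The relation is closed in $\mathbb R^2$.

Let $\omega,\tilde\omega$ satisfy (\ref{wb}) and put $G=\prod_{j=0}^3\tilde\omega_j/\omega_j$. Fix $0<t_1<\dots<t_n\le T$ and $0<s_1<\dots<s_r\le T$. For $h=(a,b,\sum_j\nu_j\delta_{s_j})$, let $\mathsf M$ be the matrix of the linear map
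\begin{equation*}
(a,b,\nu_1,\dots,\nu_r)\mapsto\Big(\sum_j\nu_j,\ \mathcal T_\omega h(t_1),\dots,\mathcal T_\omega h(t_n)\Big).
\end{equation*}
Let $\tilde{\mathsf M}$ be the same matrix with $G^{-1}\mathcal T_{\tilde\omega}$ in place of $\mathcal T_\omega$. The first row will take care of the constraint $\nu(E)\le M$.

\medskip
\noindent\textbf{Lemma 3.1.} \textit{There is $\gamma\ge 1$, depending only on $K_0$ and $T$, such that each minor of $\tilde{\mathsf M}$, of any order, is $\asymp_\gamma$ the corresponding minor of $\mathsf M$. The minors which do not contain the first row are nonnegative.}

\medskip
\noindent\textbf{Proof.} Say that two lists of functions $(f_1,\dots,f_p)$ and $(\tilde f_1,\dots,\tilde f_p)$ are $(\phi,\gamma)$-\emph{related} if, for all $x_1<\dots<x_p$ in $(0,T]$,
\begin{equation*}
\det[f_j(x_i)]\ge0,\qquad\det[\tilde f_j(x_i)]\asymp_\gamma e^{\sum_i\phi(x_i)}\det[f_j(x_i)] .
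\end{equation*}
The empty list is allowed, with determinant $1$.

Suppose that this holds. Take one pair of weights $\omega_k,\tilde\omega_k$ and set
\begin{equation*}
F_j(t)=\int_0^t\omega_kf_j,\qquad \tilde F_j(t)=\int_0^t\tilde\omega_k\tilde f_j,\qquad \psi=\phi+\ln(\tilde\omega_k/\omega_k).
\end{equation*}
For $0\le\tau_0<\dots<\tau_p\le T$, subtracting consecutive rows gives
\begin{equation}
\det[1,F_1(\tau_i),\dots,F_p(\tau_i)]_{i=0}^p=\int_{\tau_0}^{\tau_1}\!\!\cdots\!\int_{\tau_{p-1}}^{\tau_p}\det[f_j(x_i)]\prod_{i=1}^p\omega_k(x_i)\,dx_p\cdots dx_1, \label{comp}
\end{equation}
and the same formula holds with tildes. For $\tau_0=0$ the left-hand side is $\det[F_j(\tau_i)]_{i,j=1}^p$. On the domain of integration the intervals $(x_i,\tau_i)$ are disjoint, so that
\begin{equation*}
\Big|\sum_{i=1}^p\psi(x_i)-\sum_{i=1}^p\psi(\tau_i)\Big|\le\operatorname{Var}\psi ,
\end{equation*}
however large $p$ is. The integrand in (\ref{comp}) is nonnegative. It follows that the lists $(F_j)$ and $(\tilde F_j)$, with or without the constant $1$ placed in front of both, are $(\psi,\gamma')$-related, where $\gamma'=\gamma\exp(\operatorname{Var}\psi+\sup|\psi|)$.

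The indicators of disjoint intervals, listed from left to right, form a list which is $(0,1)$-related to itself, since its determinants equal $0$ or $1$. Starting from such a list, we apply the preceding step three times:
\begin{itemize}
\item with $k=3$, adding the constant if the column of $a$ or $b$ to be produced is that of $b$;
\item with $k=2$, adding the constant if the column of $a$ is to be produced;
\item with $k=1$, adding nothing.
\end{itemize}
Then we multiply the two lists by $\omega_0$ and $\tilde\omega_0/G$, respectively. The resulting lists are $(0,\gamma)$-related, with $\gamma$ depending only on $K_0$ and $T$.

Now take a minor of $\mathsf M$ and the corresponding minor of $\tilde{\mathsf M}$. The column of $\nu_j$ comes from the function $1_{[0,s_j)}$. Taking differences of consecutive selected columns of this type, we replace these functions by indicators of consecutive intervals without changing the minors. If the first row is not selected, the conclusion follows from the previous paragraph. If it is selected, then either it is zero, or it now has a single nonzero entry, equal to $1$. Expansion along this row reduces the two minors, with the same sign, to the case already treated. \hfill$\square$

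\medskip
\noindent\textbf{Lemma 3.2.} \textit{Let $\mathsf M,\tilde{\mathsf M}$ be real matrices of the same size whose corresponding minors are all $\asymp_\gamma$. Then for every vector $x$ there is a vector $\tilde x$ such that $\tilde x_j\asymp_\gamma x_j$ and $(\tilde{\mathsf M}\tilde x)_i\asymp_\gamma(\mathsf Mx)_i$ for all $i,j$.}

\medskip
\noindent\textbf{Proof.} Let $p$ be the number of rows. The vector $(x,\mathsf Mx)$ belongs to the kernel of $[\mathsf M,-\mathrm{Id}]$. A nonzero vector of a subspace is called elementary if its support is minimal. By \cite{Roc}, every vector of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of the given vector. Since there is no cancellation in such a sum, it is enough to treat an elementary vector $\xi$.

The columns of $[\mathsf M,-\mathrm{Id}]$ in the support of $\xi$ form a minimal dependent set. Remove one of them, complete the others to a basis with further columns, and restore the removed one. We obtain $p+1$ columns of rank $p$. By Cramer's rule, $\xi$ is a multiple of the vector of their signed $p\times p$ minors, extended by zero. The same multiple of the analogous vector for $[\tilde{\mathsf M},-\mathrm{Id}]$ lies in the kernel of that matrix, so it has the form $(\tilde x,\tilde{\mathsf M}\tilde x)$. Up to a sign depending only on the indices, each $p\times p$ minor of $[\mathsf M,-\mathrm{Id}]$ is $1$ or a minor of $\mathsf M$. Hence the two vectors are $\asymp_\gamma$ entry by entry. \hfill$\square$

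\medskip
\noindent\textbf{Theorem 3.3.} \textit{There is a structural constant $K\ge1$ such that, for all $\theta,\bar\theta\in\mathcal U$, there exist $\theta^\sharp\in\mathcal U$ and a function $\rho:[0,T]\to[1/K,1]$ with}
\begin{equation}
DC_\theta(\theta^\sharp-\theta)(t)=\rho(t)\big(C_{\bar\theta}(t)-C_\theta(t)\big),\qquad t\in[0,T]. \label{main}
\end{equation}

\noindent\textbf{Proof.} Write $h=\bar\theta-\theta=(a,b,\pi)$, where $\pi=\bar\nu-\nu$, and take $\omega,\tilde\omega$ from Proposition 2.1. We first find $\tilde h=(\tilde a,\tilde b,\chi\pi)$, with a Borel function $\chi:(0,T]\to[1/\gamma,\gamma]$, such that
\begin{equation}
\tilde a\asymp_\gamma a,\quad\tilde b\asymp_\gamma b,\quad\int\chi\,d\pi\asymp_\gamma\int d\pi,\quad\mathcal T_{\tilde\omega}\tilde h(t)\asymp_\gamma G(t)\,\mathcal T_\omega h(t) \label{tr}
\end{equation}
for all $t\in[0,T]$.

Divide $(0,T]$ into $2^j$ equal intervals closed on the right, and move the $\pi$-mass of each interval to its right endpoint. Apply Lemmas 3.1 and 3.2, with these endpoints both as times and as knots. We obtain $\tilde a_j$, $\tilde b_j$ and one multiplier in $[1/\gamma,\gamma]$ for each interval, that is, a step function $\chi_j$.

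The function $s\mapsto\mathcal T_\omega(0,0,\delta_s)(t)$ is Lipschitz uniformly in $t$, and the same is true for $\tilde\omega$. So moving the masses changes $\mathcal T_\omega h$ and $\mathcal T_{\tilde\omega}(\tilde a_j,\tilde b_j,\chi_j\pi)$ by $O(2^{-j})$, and it does not change the total masses. On a subsequence, $\tilde a_j$ and $\tilde b_j$ converge and $\chi_j\to\chi$ weak* in $L^\infty(|\pi|)$. This gives (\ref{tr}) at the dyadic points, and by continuity at every $t$.

Let $\Gamma=\gamma\exp(\sup|\ln G|)$ and $\theta^\sharp=\theta+\tilde h/\Gamma$. By (\ref{tr}), the first two components of $\theta^\sharp$ and the total mass of the third lie between the corresponding values for $\theta$ and $\bar\theta$. The third component is
\begin{equation*}
(1-\chi/\Gamma)\nu+(\chi/\Gamma)\bar\nu,
\end{equation*}
which is nonnegative and carried by $E$. Thus $\theta^\sharp\in\mathcal U$, and (\ref{main}) holds with $K=\Gamma^2$. \hfill$\square$

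\section{Problem $(P_0)$}

In this section $K$ is the constant of Theorem 3.3.

\subsection{Sufficiency of the optimality conditions}

\noindent\textbf{Theorem 4.1.} \textit{Let the times $t_i$ and the functions $\varphi_i$ be as in $(P_0)$.}

\textit{(i) For every $\theta\in\mathcal U$,
\begin{equation}
J(\theta)\le K\Big(\inf_{\mathcal U}J+g(\theta)\Big). \label{PL}
\end{equation}
In particular, if $\inf_{\mathcal U}J=0$, then every stationary point is a global minimizer.}

\textit{(ii) Every local minimizer on $\mathcal U$ of $J_\infty(\theta)=\max_i\varphi_i(C_\theta(t_i))$ is a global minimizer.}

\medskip
\noindent\textbf{Proof.} Let $\bar\theta\in\mathcal U$, take $\theta^\sharp$ from Theorem 3.3 and set $\theta_s=\theta+s(\theta^\sharp-\theta)$. By (\ref{main}) and the convexity of $\varphi_i$,
\begin{equation}
\frac d{ds}\Big|_{s=0}\varphi_i(C_{\theta_s}(t_i))\le\rho(t_i)\big(\varphi_i(C_{\bar\theta}(t_i))-\varphi_i(C_\theta(t_i))\big). \label{each}
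\end{equation}
We sum over $i$ and use $\varphi_i\ge0$ and $1/K\le\rho\le1$. This gives $-g(\theta)\le J(\bar\theta)-J(\theta)/K$, which proves (i).

If $J_\infty(\bar\theta)<J_\infty(\theta)$, then the right-hand side of (\ref{each}) is negative at each index where the maximum defining $J_\infty(\theta)$ is attained. Hence $J_\infty(\theta_s)<J_\infty(\theta)$ for all small $s>0$, and $\theta$ is not a local minimizer. \hfill$\square$

\medskip
\noindent\textbf{Remark 4.2.} Suppose that quadratic penalties on the initial values and on $\beta$, with weights $\alpha_0,\alpha_1$, are added to $J$ as in \cite{Mar}. A stationary point of the penalized functional has $g(\theta)\lesssim\alpha_0+\alpha_1$, so (\ref{PL}) applies to it.

Suppose next that $c>0$ and that the bounds are imposed on $(I_0,A_0)$ instead of $(I_0,B_0)$. Proposition 2.1 does not use the shape of $\Pi$, and $\theta^\sharp$ satisfies all constraints except possibly those on $A_0$. At a stationary point where the latter are inactive, $\theta^\sharp-\theta$ is still an admissible direction, so $J(\theta)\le K\inf J$.

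\medskip
The conditional gradient method \cite{FW} chooses $\theta_j'$ realizing $g(\theta_j)$ and takes for $\theta_{j+1}$ a minimizer of $J$ on the segment $[\theta_j,\theta_j']$.

\medskip
\noindent\textbf{Corollary 4.3.} \textit{In the least squares case there is $H$, depending only on the structural data and on $\max_i|y_i|$, such that for every starting point $\theta_0\in\mathcal U$,}
\begin{equation*}
J(\theta_j)\le K\inf_{\mathcal U}J+4HK^2/j,\qquad j\ge1 .
\end{equation*}

\noindent\textbf{Proof.} By Gronwall's lemma, the first two derivatives of $C_\theta$ along segments of $\mathcal U$, parametrized by $[0,1]$, have structural bounds. So we can choose $H$ such that $J\le H$ on $\mathcal U$ and $J(\theta_{j+1})\le J(\theta_j)-sg(\theta_j)+Hs^2$ for $s\in[0,1]$. The sequence $e_j=J(\theta_j)-K\inf J$ is nonincreasing, and $g(\theta_j)\ge e_j/K$ by (\ref{PL}). If $e_j>0$, the choice $s=e_j/(2HK)$ gives $e_{j+1}\le e_j-e_j^2/(4HK^2)$. Thus $1/e_j$ increases by at least $1/(4HK^2)$ at each step, as long as $e_j$ stays positive. \hfill$\square$

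\subsection{Identification from finitely many counts}

Let $0<s_1<\dots<s_r=T$ and $0=t_0<t_1<\dots<t_{r+2}\le T$. The Schoenberg--Whitney theorem \cite{SW} states that interpolation at $t_0,\dots,t_{r+2}$ by cubic splines with simple knots $s_1,\dots,s_{r-1}$ is uniquely solvable if and only if
\begin{equation}
t_{j-1}<s_j<t_{j+3},\qquad j=1,\dots,r-1. \label{SW}
\end{equation}
Let $\mathcal D_\omega(s_1,\dots,s_r)$ be the determinant of $\mathsf M$ without its first row, for $n=r+2$. When all weights equal $1$, its columns are the values of
\begin{equation*}
t,\qquad t^2/2,\qquad \big(t^3-((t-s_j)^+)^3\big)/6,\quad j=1,\dots,r.
\end{equation*}
These functions form a basis of the cubic splines on $[0,T]$ with the above knots which vanish at $0$. Hence Lemma 3.1, with $\tilde\omega_j\equiv 1$, shows that
\begin{equation}
\mbox{(\ref{SW}) implies }\ \inf\{\mathcal D_\omega(s_1,\dots,s_r);\ \omega\mbox{ satisfies (\ref{wb})}\}>0. \label{D}
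\end{equation}

\noindent\textbf{Theorem 4.4.} \textit{Let $E=(0,T]$. Let $\theta_*\in\mathcal U$ have a rate which is constant between the dates $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=T$. Suppose that the observation times include $t_1<\dots<t_{2m+4}=T$ with
\begin{equation}
t_{2i}\le\tau_i\le t_{2i+2},\qquad i=1,\dots,m, \label{spread}
\end{equation}
and that each $\varphi_i$ vanishes exactly at the count produced by $\theta_*$. Then $\theta_*$ is the only element of $\mathcal U$ which reproduces the counts, and the only stationary point of $(P_0)$.}

\medskip
\noindent\textbf{Proof.} By Theorem 4.1, a stationary point reproduces the counts. Let $\theta\in\mathcal U$ do so. Since $\nu_*$ is carried by $\{\tau_1,\dots,\tau_{m+1}\}$ and $\nu\ge0$, we can write
\begin{equation*}
\nu-\nu_*=\sum_{i=0}^m(a_i\pi_i+b_i\delta_{\tau_{i+1}}),
\end{equation*}
where $\pi_i$ is a probability measure on $(\tau_i,\tau_{i+1})$, chosen arbitrarily if $a_i=0$. By (\ref{rep}), the $2m+4$ numbers $I_0-I_{0*}$, $B_0-B_{0*}$, $a_0,b_0,\dots,a_m,b_m$ solve a homogeneous linear system of $2m+4$ equations. By multilinearity, its determinant is
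\begin{equation*}
\int\mathcal D_\omega(x_0,\tau_1,x_1,\tau_2,\dots,x_m,T)\,\pi_0(dx_0)\cdots\pi_m(dx_m).
\end{equation*}
The knots $s_{2i+1}=x_i$ and $s_{2i}=\tau_i$ satisfy (\ref{SW}), because (\ref{spread}) gives
\begin{equation*}
t_{2i}\le\tau_i<x_i<\tau_{i+1}\le t_{2i+4}\quad(0\le i\le m),\qquad t_{2i-1}<\tau_i<t_{2i+3}\quad(1\le i\le m).
\end{equation*}
By (\ref{D}) the determinant is positive, so $\theta=\theta_*$. \hfill$\square$

\medskip
Condition (\ref{spread}) holds, for instance, with two counts in each of the first $m$ periods and four in the last one, the final count being at $T$. The number $2m+4$ exceeds by one the number of initial values, levels and dates. Neither $m$ nor the dates are supplied to the minimization.

When the dates are prescribed, uniqueness persists for inexact data.

\medskip
\noindent\textbf{Proposition 4.5.} \textit{Let $E=\{s_1<\dots<s_r=T\}$ and suppose that $r+2$ of the observation times satisfy (\ref{SW}). In the least squares case there is $\delta_0>0$, depending on the structural data, on $E$ and on the times, such that if $\inf_{\mathcal U}J\le\delta_0$, then $(P_0)$ has exactly one stationary point, which is its global minimizer.}

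\medskip
\noindent\textbf{Proof.} Here $\mathcal U$ is a compact subset of $\mathbb R^{r+2}$, so a minimizer exists. By (\ref{rep}) and (\ref{D}) there is $c_0>0$ such that $\|C_{\bar\theta}-C_\theta\|_n\ge c_0|\bar\theta-\theta|$ on $\mathcal U$.

Let $\theta,\bar\theta$ be stationary, with residuals $e=C_\theta-y$ and $\bar e=C_{\bar\theta}-y$. By (\ref{PL}), both residuals have norm at most $\sqrt{2K\delta_0}$. We add the inequalities
\begin{equation*}
\langle e,DC_\theta(\bar\theta-\theta)\rangle_n\ge0,\qquad\langle\bar e,DC_{\bar\theta}(\theta-\bar\theta)\rangle_n\ge0,
\end{equation*}
using $DC_\theta(\bar\theta-\theta)=\bar e-e+O(|\bar\theta-\theta|^2)$ and the symmetric relation. The result is
\begin{equation*}
c_0^2|\bar\theta-\theta|^2\le\|\bar e-e\|_n^2\lesssim\sqrt{\delta_0}\,|\bar\theta-\theta|^2 ,
\end{equation*}
where $|\cdot|$ is the $\ell^1$ norm. For small $\delta_0$ this forces $\bar\theta=\theta$. \hfill$\square$

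\subsection{Error estimates}

We now allow any admissible true rate. For random errors we use the following known estimate. Let $\mathcal G$ be the set of functions on $[0,T]$ with $\|v\|_{W^{3,\infty}}+\operatorname{Var}(v''')\le1$, and let the $\epsilon_i$ be independent, centered and uniformly sub-Gaussian. Then
\begin{equation}
\sup_{v\in\mathcal G,\ \|v\|_n>0}\ \frac{|\langle\epsilon,v\rangle_n|}{\|v\|_n^{7/8}}=O_P(n^{-1/2}). \label{vdg}
\end{equation}
This is \cite[Lemma 8.4]{vdG} for a class with $\delta$-entropy $O(\delta^{-1/4})$; for the entropy of $\mathcal G$ see \cite{MvdG}.

\medskip
\noindent\textbf{Theorem 4.6.} \textit{Consider the least squares case with $t_i=iT/n$, $n\ge4$, and $y_i=C_{\theta_*}(t_i)+\epsilon_i$, where $\theta_*\in\mathcal U$. For $\theta\in\mathcal U$ let $\varepsilon=\|C_\theta-C_{\theta_*}\|_n$. Then
\begin{equation}
\begin{gathered}
\|I-I_*\|_\infty\lesssim\varepsilon^{4/7}+n^{-2},\qquad\|A-A_*\|_\infty\lesssim\varepsilon^{2/7}+n^{-1},\\
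\|\beta-\beta_*\|_{L^1(0,T)}\lesssim\varepsilon^{1/4}+n^{-1},
\end{gathered} \label{err}
\end{equation}
and $\varepsilon\lesssim\|\epsilon\|_n+\sqrt{g(\theta)}$. If the $\epsilon_i$ are independent, centered and uniformly sub-Gaussian, then the supremum of $\varepsilon$ over all stationary points is $O_P(n^{-4/9})$.}

\medskip
\noindent\textbf{Proof.} Put $e=C_\theta-C_{\theta_*}$. The bound $\varepsilon\lesssim\|\epsilon\|_n+\sqrt{g(\theta)}$ follows from (\ref{PL}), since $J(\theta_*)=\frac12\|\epsilon\|_n^2$.

Let $\theta$ be stationary. Theorem 3.3 with $\bar\theta=\theta_*$ gives $v:=DC_\theta(\theta^\sharp-\theta)=-\rho e$, and stationarity gives $\langle e-\epsilon,v\rangle_n\ge0$. Hence
\begin{equation*}
\|v\|_n^2\le\langle e,\rho e\rangle_n\le|\langle\epsilon,v\rangle_n| .
\end{equation*}
The function $v/l_I$ is the third component of a solution of (\ref{lin}) with $P=S$. In that system $P'$, $\beta_A$, $\beta_I$ and $f$ are bounded and have bounded variation, with structural bounds. So $v$ belongs to a structural multiple of $\mathcal G$. By (\ref{vdg}), $\|v\|_n^{9/8}=O_P(n^{-1/2})$ uniformly in $\theta$. Since $\varepsilon\le K\|v\|_n$, the last assertion follows.

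It remains to prove (\ref{err}). By (\ref{state}), $\operatorname{Var}(e''')\lesssim1$. Let $1\le j\le n/4$ be an integer, let $\ell=4jT/n$, and let $Q=(t_i,t_{i+4j}]$, with $t_0=0$. The $4j$ grid points in $Q$ split into $j$ groups of four points with spacing $\ell/4$. On at least one group,
\begin{equation*}
|e|\le e_Q:=\Big(\frac1j\sum_{t_k\in Q}e(t_k)^2\Big)^{1/2}.
\end{equation*}
Let $V_Q$ be the variation of $e'''$ in the interior of $Q$. The $k$th derivative of the difference between $e$ and its right cubic Taylor polynomial at $t_i$ is at most $\ell^{3-k}V_Q$ on $Q$. Bounding this polynomial by Lagrange interpolation at the four points, we get
\begin{equation}
\|e^{(k)}\|_{L^\infty(Q)}\lesssim\ell^{-k}e_Q+\ell^{3-k}V_Q,\qquad k=0,\dots,3. \label{loc}
\end{equation}
Cover $(0,T]$ by at most $2T/\ell$ such intervals, each point lying in at most two of them. Then $\sum e_Q^2\lesssim\varepsilon^2/\ell$, hence $\sum e_Q\lesssim\varepsilon/\ell$, and $\sum V_Q\lesssim1$. So (\ref{loc}) yields
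\begin{equation*}
\|e^{(k)}\|_\infty\lesssim\varepsilon\ell^{-k-1/2}+\ell^{3-k},\qquad\|e^{(k)}\|_{L^1}\lesssim\varepsilon\ell^{-k}+\ell^{4-k}.
\end{equation*}
Since $\varepsilon\lesssim1$, we can take $\ell$ comparable to $\varepsilon^{2/7}+1/n$ in the first inequality and to $\varepsilon^{1/4}+1/n$ in the second. Now (\ref{err}) follows from (\ref{cons}), from the lower bounds on $S$ and $I$, and from
\begin{equation*}
I=\frac{C'}{l_I},\qquad A=\frac{I'+k_2I}\sigma,\qquad\beta=\frac{A'+k_1A-\beta_0SA}{S(\eta A+I)} . \tag*{$\square$}
\end{equation*}

The exponent $4/9$ is the one obtained in \cite{MvdG}, by a convex method, for regression functions whose third derivative has bounded variation.

\section{Rates which are not monotone}

Fix $0=s_0<s_1<\dots<s_r=T$. Let $\mathcal U'$ consist of the triples $(I_0,A_0,\beta)$ in which $(I_0,A_0)$ belongs to a compact rectangle where $I_0>0$, $A_0\ge0$, $S_0>0$, and $\beta$ takes an arbitrary constant value in $[0,M]$ on each interval $[s_{j-1},s_j)$.

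\medskip
\noindent\textbf{Proposition 5.1.} \textit{There is an SEIR model, with $r=2$ and exact data produced by a constant rate, for which the least squares misfit has a local minimizer on $\mathcal U'$ that is not global.}

\medskip
\noindent\textbf{Proof.} Take $\sigma=k_1=k_2=l_I=N_0=1$, $\beta_A=0$ and $M=2$, and let the rectangle be the single point $I_0=1/10$, $A_0=0$. Then $S+A+I+C=1$. Denote the two levels of $\beta$ by $(b_1,b_2)$. We observe only $y=C(T)$, produced by $(2,2)$. By (\ref{rep}), with this constant rate as $\theta$, every other pair gives $C(T)<y$.

The function $\mathcal H=A+I+S-\frac12\ln S$ satisfies $\mathcal H'=(\beta/2-1)I\le0$. Put $\mathcal H_0=0.4-\frac12\ln0.4$ and $b^*=2\ln(9/5)<2$. Under the constant rate $b^*$, the limit of $S$ is the unique root in $(0,1)$ of $S=0.9e^{-b^*(1-S)}$, namely $1/2$. So we can fix $s_1$ so large that $\mathcal H(s_1)<\mathcal H_0$ when $b_1=b^*$. For this $b_1$ and every $b_2$ we then have $S>0.4$, and hence $C<0.6$, at all times.

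For $(b_1,b_2)=(0,2)$ we have $S(s_1)=0.9$, and after $s_1$ the function $\mathcal H$ is constant and larger than $0.9-\frac12\ln0.9>\mathcal H_0$. Since $A+I\to0$ and $(A+I)'=(2S-1)I$, the limit of $S$ is below $1/2$, and therefore below $0.4$. Thus $C(T)>0.6$ for large $T$.

The maximum of $C(T)$ on $[0,b^*]\times[0,2]$ is consequently attained at a point with $b_1<b^*$. This point is a local minimizer of $\frac12(C(T)-y)^2$ on $[0,2]^2$, and its misfit is positive. \hfill$\square$

\medskip
The example relies on the depletion of the susceptible class. When the depletion is small, monotonicity is not needed.

\medskip
\noindent\textbf{Proposition 5.2.} \textit{There is $\varepsilon_0>0$, depending only on $T$, $M$, $N_0$ and the known coefficients, such that if $A_0+I_0\le\varepsilon_0$ on the rectangle, then Theorems 3.3 and 4.1 hold with $\mathcal U'$ in place of $\mathcal U$. The constant $K$ does not depend on $r$ or on the dates $s_j$.}

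\medskip
\noindent\textbf{Proof.} We repeat the proof of Proposition 2.1 with $c=0$ and
\begin{equation*}
w(0)=\Big(\frac{k_1k_2}{\sigma N_0},\frac{k_2}\sigma,1\Big).
\end{equation*}
If $P\equiv N_0$, then $w$ is constant and $W=u_3'/\sigma$. Moreover, $(a,i)=(u_2',u_3')$ solves the cooperative system
\begin{equation*}
a'=(N_0\beta_A-k_1)a+N_0\beta_Ii,\qquad i'=\sigma a-k_2i,\qquad(a,i)(0)=(0,1).
\end{equation*}
Hence $w_3=1$ and $W\ge e^{-k_2T}/\sigma$. In general, Gronwall's lemma gives $\|P-N_0\|_\infty=O(\varepsilon_0)$ uniformly in the rates. So for small $\varepsilon_0$ we still have $w_3\ge1/2$ and $W\ge e^{-k_2T}/(2\sigma)$. These bounds replace (\ref{pos}), and the rest of that proof is unchanged.

The proof of Lemma 3.1 applies directly to the matrices without the first row whose columns come from $a$, $b$ and the indicators of $[s_{j-1},s_j)$. Lemma 3.2 then gives a direction comparable to $\bar\theta-\theta$ in each of the $r+2$ coordinates, whose tangent is comparable to the chord at any given finite set of times. By compactness one direction serves for all times. After division by $\Gamma$ it leads to a point of the box $\mathcal U'$, which proves (\ref{main}). Theorem 4.1 uses nothing else. \hfill$\square$

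\section{Conclusions}

For the SAILR model with permanent immunity, nonincreasing transmission and cumulative counts of symptomatic cases, the first order optimality conditions of the identification problem carry global information. With exact data they characterize the minimizers. With arbitrary data, each of their solutions is optimal up to a factor independent of the data. With independent sub-Gaussian errors on finer and finer uniform grids, all stationary points of the least squares fit converge in probability to the true undetected classes and the true rate. If the rate has finitely many drops, finitely many exact counts determine it, together with its dates of change.

The constant $K$ comes from Gronwall-type estimates and may be large. Apart from Proposition 4.5, we do not claim that stationary points of a noisy least squares fit are exact minimizers. The proofs use that the counts are cumulative and that the undetected stage has two classes. They do not cover fits to daily increments, longer chains of undetected classes, or loss of immunity.

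\end{document}
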